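\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf A Short Equilibrium Proof for a Network Monitoring Game\\
with Disjoint Monitoring Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a zero-sum game in which an operator places a limited number of
sensors in a network, and an attacker targets one of several components of
unequal criticality. For mutually disjoint monitoring sets,
Milo\v{s}evi\'{c}, Dahan, Amin, and Sandberg found a Nash equilibrium in
closed form. We give a shorter proof of their theorem under the same
assumptions, including the existence of the strategies. The idea is that the
operator can select the locations she leaves \emph{without} a sensor by
systematic sampling from the attacker's own distribution. This constructs her
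strategy without Farkas' lemma, and one line of inequalities then shows that
both players are optimal. For completeness, we also reprove the approximate
equilibrium theorem of the same authors for overlapping monitoring sets.
\end{abstract}

\section{Introduction}

Operators of water and power networks rarely have enough sensors to watch
every component at once. They can compensate by moving the sensors at random,
while paying more attention to the components whose loss would hurt the most.
Milo\v{s}evi\'{c}, Dahan, Amin, and Sandberg~\cite{source} modeled this
problem as a zero-sum game, building on~\cite{dahan}. Their main
result~\cite[Theorem~1]{source} gives a Nash Equilibrium (NE) in closed form
when no component can be monitored from two different nodes.

Closely related games appear in the security and search literature. Protecting
the most valuable targets so that they become equally attractive to the
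attacker is the principle of the ORIGAMI algorithm~\cite{origami}. Coordinated
searches for a single hider are treated in~\cite{creasey}, and games in which
both players have several resources in~\cite{dziubinski,emadi}. In
particular,~\cite{emadi} works, as we do, with the probabilities of leaving
targets unprotected, and derives their form by perturbation arguments.

The closest proof to ours is the original one. It describes the operator's
strategy by marginal probabilities, checks their range and their sum, and
obtains a strategy with these marginals from a lemma of~\cite{dahan} that
rests on Farkas' lemma. It then makes three estimates: for the components that
are sometimes monitored, for those that are never monitored, and for the
attacker's payoff. The later extension~\cite{journal} also obtains existence
from Farkas' lemma, and computes the strategy with an iterative decomposition
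algorithm. Our aim is a proof that: (i)~Imports no existence result;
(ii)~Verifies the equilibrium in a single step.

Both aims are met by describing the two players through one probability
distribution. Firstly, the attacker draws one target from this distribution,
and the operator draws from it the nodes that she leaves vacant. Her budget is
then met by counting (Lemma~\ref{lem:existence}). Secondly, all the vacant
nodes in this draw are worth the same amount to the attacker. For disjoint
monitoring sets, the equilibrium condition thus says only that a sum of at
least $k$ equal positive terms is at least $k$ times one of them
(Theorem~\ref{thm:exact}).

The ingredients have a history. The sampling rule is Madow's systematic
sampling~\cite{madow}, which is used in security games under the name of comb
sampling~\cite{tsai}. That both players can use the same distribution is
familiar from diagonal matrix games~\cite{ferguson}. From~\cite{source} we
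retain the threshold property~\eqref{eq:threshold} and the count of
unmonitored targets. Our contribution is the way these are combined, which
gives a complete proof that relies on none of the cited results.

Section~\ref{sec:game} recalls the model, and Section~\ref{sec:exact} contains
the proof. Section~\ref{sec:approx} covers the other theorem
of~\cite{source}. Section~\ref{sec:example} works through an example, and
Section~\ref{sec:conclusion} summarizes.

\section{Game Description}\label{sec:game}

We use the model of~\cite{source}. Let $\mathcal{E}$ be a finite set of
components and $\mathcal{V}=\{v_1,\ldots,v_n\}$ a set of nodes. Each component
$e$ has a criticality $w_e\in(0,1]$. Each node $v$ has a nonempty monitoring
set $E_v\subseteq\mathcal{E}$, and these sets cover $\mathcal{E}$. For
$V\subseteq\mathcal{V}$, write $E_V=\bigcup_{v\in V}E_v$.

In the game $\Gamma$, the operator (P1) places sensors on a set $V$ of at most
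$b_1$ nodes, where $b_1\in\{1,\ldots,n\}$. We call $V$ a placement, and the
nodes outside $V$ \emph{vacant}. Simultaneously, the attacker (P2) picks a
component $e$. Then P1 pays P2 the amount
\begin{equation*}
l(V,e)=\begin{cases} w_e, & e\notin E_V,\\ 0, & e\in E_V.\end{cases}
\end{equation*}
A mixed strategy $\sigma_1$ (resp.\ $\sigma_2$) is a probability distribution
on placements (resp.\ components), and $L(\sigma_1,\sigma_2)$ is the expected
payment. Pure actions are identified with point masses. The probability that
$v$ holds a sensor under $\sigma_1$ is denoted by $\rho_{\sigma_1}(v)$.

Given $\epsilon\geq0$, a profile $(\sigma_1^*,\sigma_2^*)$ is an $\epsilon$-NE
if
\begin{equation*}
L(\sigma_1^*,\sigma_2)-\epsilon\leq L(\sigma_1^*,\sigma_2^*)
\leq L(\sigma_1,\sigma_2^*)+\epsilon
\end{equation*}
for all $\sigma_1,\sigma_2$. For $\epsilon=0$ it is a NE, and
$L(\sigma_1^*,\sigma_2^*)$ is the value of the game. A sufficient condition
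for an $\epsilon$-NE is that
\begin{equation}\label{eq:criterion}
L(\sigma_1^*,e)\leq L(V,\sigma_2^*)+\epsilon
\end{equation}
for every placement $V$ and every component $e$. Indeed,
averaging~\eqref{eq:criterion} with respect to $(\sigma_1^*,\sigma_2)$ (resp.\
$(\sigma_1,\sigma_2^*)$) gives the left (resp.\ right) inequality of the
definition.

\section{Exact Equilibrium Strategies}\label{sec:exact}

We first write the strategies of~\cite{source} in terms of a single
distribution. We then construct them, and show that they form a NE.

\subsection{Mutually Disjoint Monitoring Sets}

Suppose that the monitoring sets are mutually disjoint. Let $e_j^*$ be a most
critical component of $E_{v_j}$, put $a_j=w_{e_j^*}$, and number the nodes so
that $a_1\geq\dots\geq a_n$. With $S_j=\sum_{i=1}^j1/a_i$, let $p$ be the
largest element of
\begin{equation*}
Z(b_1)=\big\{j\in\{1,\ldots,n\}\;\big|\;j-b_1\leq a_jS_j\big\}.
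\end{equation*}
This set contains $b_1$, so $p\geq b_1$. Define
\begin{equation*}
k=p-b_1,\qquad q_j=\frac{1}{a_jS_p}\quad(j=1,\ldots,n).
\end{equation*}
Note that $q_j$ is defined for every node, that it is nondecreasing in $j$,
and that $q_1+\dots+q_p=1$. Conditions (4)--(5) of~\cite{source} now
read\footnote{The range $1\leq b_1\leq n$ is implicit in~\cite{source}, whose
proof uses $b_1\in Z(b_1)$. For $b_1>n$, the prescribed marginals would exceed
one.}
\begin{align}
\rho_{\sigma_1^*}(v_j)&=
\begin{cases}1-kq_j, & j\leq p,\\ 0, & j>p,\end{cases}\label{eq:P1}\\
\sigma_2^*(e)&=
\begin{cases}q_j, & e=e_j^*\text{ with }j\leq p,\\
0, & \text{otherwise}.\end{cases}\label{eq:P2}
\end{align}

The relation $p\in Z(b_1)$ says that $k\leq a_pS_p$. If $p<n$, the relation
$p+1\notin Z(b_1)$ says that $k+1>a_{p+1}S_p+1$. Since $q_j$ is nondecreasing,
we get
\begin{equation}\label{eq:threshold}
kq_j\leq1\iff j\leq p.
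\end{equation}

\begin{lemma}\label{lem:existence}
Some strategy profile satisfies~\eqref{eq:P1}--\eqref{eq:P2}.
\end{lemma}

\begin{proof}
Since $q_1+\dots+q_p=1$, formula~\eqref{eq:P2} defines a distribution, and
$[0,k)$ can be cut into consecutive half-open intervals $I_1,\ldots,I_p$ of
lengths $kq_1,\ldots,kq_p$. Draw $U$ uniformly from $[0,1)$, and mark the $k$
points $U+r$ with $r=0,\ldots,k-1$. Place a sensor at each $v_j$, $j\leq p$,
whose interval has no mark.

By~\eqref{eq:threshold}, no interval is longer than one, so none receives two
marks. Hence exactly $p-k=b_1$ sensors are placed, and $I_j$ is marked with
probability $\sum_{r=0}^{k-1}|I_j\cap[r,r+1)|=kq_j$. This is~\eqref{eq:P1}.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:exact}
Let the monitoring sets be mutually disjoint. Then every profile
$(\sigma_1^*,\sigma_2^*)$ satisfying~\eqref{eq:P1}--\eqref{eq:P2} is a NE of
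$\Gamma$, and the value of the game is $(p-b_1)/S_p$.
\end{theorem}

\begin{proof}
For any placement $V$, any $j\leq n$, and any $e\in E_{v_j}$, we have
\begin{equation}\label{eq:chain}
L(\sigma_1^*,e)\stackrel{(*)}{\leq}k\,a_jq_j
\stackrel{(**)}{\leq}\sum_{i\leq p,\;e_i^*\notin E_V}\!\!a_iq_i
=L(V,\sigma_2^*).
\end{equation}
For $(*)$, an attack on $e$ costs at most $a_j$ and succeeds only if $v_j$ is
vacant, which has probability $\min\{1,kq_j\}$ by~\eqref{eq:P1}
and~\eqref{eq:threshold}. For $(**)$, each sensor monitors at most one of
$e_1^*,\ldots,e_p^*$, so the sum has at least $p-b_1=k$ terms, and each term
equals $1/S_p=a_jq_j$. Thus~\eqref{eq:criterion} holds with $\epsilon=0$.
Averaging~\eqref{eq:chain} with respect to $(\sigma_1^*,\sigma_2^*)$ shows
that the value is $k/S_p$.
\end{proof}

\subsection{Discussion}

The proof is now complete, and we compare it with the original. In
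Lemma~\ref{lem:existence}, the attacker's distribution, stretched by the
factor $k$, is already the partition that P1 needs. There is therefore no
vector of marginals to test for feasibility and then to decompose into
placements. In Theorem~\ref{thm:exact}, extending $q_j$ beyond $j=p$ makes
$kq_j$ an upper bound on the vacancy probability of every node. The components
that are never monitored then need no estimate of their own, and the identity
$a_jq_j=1/S_p$ serves both players.

The only calculation left is~\eqref{eq:threshold}, which is essentially part
of the claim. The inequality $kq_p\leq1$ states that $\rho_{\sigma_1^*}(v_p)$
is nonnegative, and $kq_{p+1}\geq1$ states that P2 gains nothing by switching
to $e_{p+1}^*$.

The construction also gives P1 a short list of placements. The placement
changes only when $U$ passes the fractional part of the left endpoint of some
$I_j$. There are at most $p$ such points, and one of them is $0$. They cut
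$[0,1)$ into at most $p$ cells, and P1 plays one placement per cell, with
probability equal to the length of that cell.

\section{Approximate Equilibrium Strategies}\label{sec:approx}

The second theorem of~\cite{source} allows the monitoring sets to overlap. We
include it so that both theorems are proved here. The two estimates below are
those of~\cite{source} in condensed form, and we claim no novelty for them.

\subsection{Preliminaries}

A set cover is a set $V\subseteq\mathcal{V}$ with $E_V=\mathcal{E}$. A set
packing is a set of components that meets each monitoring set at most once.
Fix a smallest set cover $V^*$ and a largest set packing $E^*$, with sizes
$n^*$ and $m^*$. Put $\mu=\max\{b_1,m^*\}$, and let $w_{\min}$ (resp.\
$w_{\max}$) be the lowest (resp.\ highest) criticality.

\subsection{Strategies from a Cover and a Packing}

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:approx}
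Let $b_1\leq n^*$, and let $\sigma_2^\epsilon$ be uniform on $E^*$. There is a
strategy $\sigma_1^\epsilon$ whose marginals are $b_1/n^*$ on $V^*$ and zero
elsewhere. For every such strategy, $(\sigma_1^\epsilon,\sigma_2^\epsilon)$ is
an $\epsilon$-NE with
\begin{equation*}
\epsilon=b_1w_{\min}\frac{n^*-\mu}{n^*\mu}
+(w_{\max}-w_{\min})\frac{n^*-b_1}{n^*},
\end{equation*}
and $L(\sigma_1^\epsilon,\sigma_2)\leq w_{\max}(1-b_1/n^*)$ for all
$\sigma_2$.
\end{theorem}

\begin{proof}
For existence, apply the marking rule of Lemma~\ref{lem:existence} to the
nodes of $V^*$, with $[0,n^*-b_1)$ cut into $n^*$ equal intervals.

Every component $e$ can be monitored from some node of $V^*$, and that node is
vacant with probability $1-b_1/n^*$. Every placement $V$ monitors at most the
fraction $\min\{1,b_1/m^*\}=b_1/\mu$ of $E^*$. Therefore,
\begin{align*}
L(\sigma_1^\epsilon,e)&\leq w_{\max}(1-b_1/n^*),\\
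L(V,\sigma_2^\epsilon)&\geq w_{\min}(1-b_1/\mu).
\end{align*}
Averaging the first line over $e$ gives the last claim. The first right-hand
side minus the second equals $\epsilon$, so~\eqref{eq:criterion} holds.
\end{proof}

\section{Numerical Example}\label{sec:example}

Take five disjoint monitoring sets, $b_1=2$, and
$(a_1,\ldots,a_5)=(1,\frac12,\frac12,\frac13,\frac15)$. Then $S_4=8$ and
$S_5=13$, so $p=4$ and $k=2$. P2 attacks $e_1^*,\ldots,e_4^*$ with
probabilities $\frac18,\frac14,\frac14,\frac38$. Doubling these numbers gives
the lengths of the intervals
\begin{equation*}
[0,\tfrac14),\quad[\tfrac14,\tfrac34),\quad
[\tfrac34,\tfrac54),\quad[\tfrac54,2).
\end{equation*}
The marks $U$ and $U+1$ produce three placements:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
$U$ & Marked & Placement & Probability\\
\hline
$[0,\frac14)$ & $I_1,I_3$ & $\{v_2,v_4\}$ & $1/4$\\
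$[\frac14,\frac34)$ & $I_2,I_4$ & $\{v_1,v_3\}$ & $1/2$\\
$[\frac34,1)$ & $I_3,I_4$ & $\{v_1,v_2\}$ & $1/4$\\
\hline
\end{tabular}
\end{center}
Against this strategy, an attack on any of $e_1^*,\ldots,e_4^*$ yields
$k/S_p=1/4$ in expectation. The node $v_5$ is always vacant, but an attack on
$e_5^*$ yields only $1/5$.

\section{Conclusion}\label{sec:conclusion}

We gave a short and constructive proof of the equilibrium formula
of~\cite{source} for mutually disjoint monitoring sets. Among the $p$ most
critical nodes, the operator leaves vacant a systematic sample of size
$p-b_1$ from the attacker's distribution. This description replaces the appeal
to Farkas' lemma, and it reduces the optimality of both players to the single
line~\eqref{eq:chain}. For general overlapping monitoring sets, we recovered
the approximate equilibrium of~\cite{source}. Exact equilibria in that setting
are outside the scope of the argument.

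\end{document}
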